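# Approximating Balanced Connected Partitions with Small Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partitions of a node-weighted graph into connected parts that are balanced and also cut edges of small total cost. Fix $\varepsilon>0$, and suppose that a graph with $n$ vertices has a partition into at most $k$ connected parts of weight at most $W$. We find a partition into at most $k$ connected parts of weight at most $(3+\varepsilon)W$ whose cut is within a factor $O(\log^4 n\log\log n)$ of the cheapest partition of the first kind. The same cut guarantee holds when $k$ connected parts of weight at least $W$ are requested, with parts of weight at least $W/(3+\varepsilon)$. Both algorithms are randomized and run in expected polynomial time on all graphs, with $k$ part of the input. For the first problem, a logarithmic loss in the cut is unavoidable for polynomial-time algorithms unless P = NP, whatever constant replaces $3+\varepsilon$. The algorithms extend to connected edge partitions, where the cut guarantee loses a further factor equal to the maximum degree.

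## 1 Introduction

A good decomposition of a road network, a mesh or an electoral map has three properties. Its parts have similar weight, each part is connected, and few edges run between parts. Approximation algorithms have treated these requirements two at a time.

One line of work asks for balance and a small cut, and accepts disconnected parts. The other asks for balance and connectivity, and ignores the cut. In the second line, Borndörfer, Elijazyfer and Schwartz [BES19] approximated the min-max objective and, for bounded node weights, the max-min objective within the maximum degree of a spanning tree. Casel et al. [Cas+21] later obtained the factor 3 for both objectives on all graphs.

The two kinds of algorithm cannot simply be run one after the other. A partition with a small cut may fall into far more than $k$ connected pieces. If these pieces are arranged like a star, no way of merging them is balanced. Moreover, $k$ is usually a hard constraint, such as a number of districts or processors.

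We give algorithms that meet all three requirements on arbitrary graphs without relaxing $k$. We know of no earlier guarantee of this kind. The balance factor is that of [Cas+21] up to $\varepsilon$, and the cut is within a polylogarithmic factor of the optimum. The upper and the lower weight bound are treated as separate problems.

Table 1: Results for fixed $\varepsilon>0$ and $k\ge2$. A pair lists the loss in balance and the loss in the cut. The algorithms run in expected polynomial time, and $\Delta$ is the maximum degree.

| | min-max | max-min |
|---|---|---|
| vertex partition | $(3+\varepsilon,\ O(\log^4 n\log\log n))$ | $(3+\varepsilon,\ O(\log^3 n\log k\log\log n))$ |
| edge partition | $(3+\varepsilon,\ O(\Delta\log^4 n\log\log n))$ | $(3+\varepsilon,\ O(\Delta\log^3 n\log k\log\log n))$ |

Our algorithms first decide which edges may be cut, and only then choose the parts. A linear program describes how weight can be gathered along cheap routes without overloading any vertex. We sample from its solution, cut enough edges to keep the sampled routes apart, and contract the rest of a spanning tree. The contracted graph still has a balanced connected partition, and every partition of it has a small cut. The main difficulties are to keep logarithmic losses out of the balance and to keep sampling errors out of the number of parts.

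Section 2 defines the problems and collects earlier work. Section 3 contains the two algorithms and a logarithmic lower bound for the min-max version. Section 4 treats edge partitions.

## 2 Problem formulation

**Problem formulation.** An instance of the *cut-CVP* consists of a connected simple graph $G=(V,E)$ with $n$ vertices, positive rational node weights $w$, positive rational edge costs $c$, an integer $k$ and a bound $W$. A partition of $V$ is *connected* if every part induces a connected subgraph. Its *cut* is the total cost of the edges between different parts. A connected partition is *feasible*

- for the *min-max cut-CVP* if it has at most $k$ parts, each of weight at most $W$;
- for the *max-min cut-CVP* if it has exactly $k$ parts, each of weight at least $W$.

We write $\mathrm{OPT}$ for the least cut of a feasible partition. Whenever one exists, a *$(\beta,\alpha)$-approximation* returns a partition with cut at most $\alpha\,\mathrm{OPT}$ that is feasible for the bound $\beta W$ or $W/\beta$, respectively. We assume $2\le k\le n$, and in the min-max case also $w(V)>W$ and $w(v)\le W$ for all $v$. The other cases are trivial or reduce to these.

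The *cut-CEP* is the corresponding problem for edge partitions. Here edges have weights, vertices have positive costs, and $E$ is partitioned into connected subgraphs. The cut is $\sum_v c(v)(p_v-1)$, where $p_v$ is the number of parts with an edge at $v$.

**Related work.** Without connectivity, Even et al. [Eve+99] approximate the cut of a perfectly balanced $k$-partition within $O(\log n)$ using parts of twice the size. Krauthgamer, Naor and Schwartz [KNS09] improved this to $O(\sqrt{\log n\log k})$. Imbalance $1+\varepsilon$ was reached in [AR06; FF15]. These algorithms pack pieces into $k$ parts regardless of adjacency.

Without costs, the general results are those of [BES19; Cas+21] mentioned above. Borndörfer et al. [Bor+21] obtain the factor 2 on claw-free graphs. Some loss in balance is necessary, since even deciding feasibility is NP-hard; see [CSW07] for inapproximability. With all three requirements, the problem has been studied by integer programming, for example in political districting [VB22].

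Two ideas that we use have precedents. Bansal et al. [Ban+14] build a partition from a sampled cover by sets with small boundary. Krishnaswamy et al. [Kri+14] aggregate small demands with node-weighted Steiner trees before routing them, with a polylogarithmic loss in congestion.

**Tools.** We rely on four known results.

**(A) Spanning trees** [Räc08; AF09; AN19]. For an edge $e$ of a spanning tree $T$, let $\gamma_T(e)$ be the cost of all edges of $G$ between the two components of $T-e$. Put $\gamma_T(e)=0$ for $e\notin T$. In polynomial time one can compute a distribution on polynomially many spanning trees with $\mathbb E\,\gamma_T(e)\le O(\log n\log\log n)\,c(e)$ for all $e$. This is Räcke's transfer from stretch to congestion, in the form of Andersen and Feige, applied to the trees of Abraham and Neiman.

**(B) Quota trees** [MR07], with the underlying prize-collecting algorithm corrected in [KSS13]. Given a graph on $\nu$ nodes with nonnegative node costs and profits, and a quota, one can find in polynomial time a connected set that meets the quota and costs at most $O(\log \nu)$ times the cheapest such set.

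**(C) Balanced crown decompositions** [Cas+21, Theorem 7]. Let $\lambda\in\mathbb N$, and let a connected graph have positive integer weights of total at least $\lambda$. In polynomial time its vertices can be partitioned into single vertices called *heads*, connected *crown components* and connected *body parts*, such that:

- each crown component has weight less than $\lambda$, and all its neighbors are heads;
- the crown components can be assigned to adjacent heads so that each head, with its components, weighs at least $\lambda$;
- each body part has weight in $[\lambda,3\lambda]$.

**(D) Assignment rounding** [ST93]. A fractional assignment of jobs to machines can be made integral in polynomial time without increasing its cost. The load of each machine grows by at most the largest size of a job fractionally assigned to it.

## 3 Approximating the cut-CVP

Throughout, $\varepsilon\le 1/100$ is fixed, $1/\varepsilon$ is an integer, and constants in $O(\cdot)$ may depend on $\varepsilon$. We prove a balance factor that tends to 3 as $\varepsilon\to0$, which suffices.

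### 3.1 A general scheme for the cut-CVP

Fix a feasible partition $\mathcal P$ with cut $\mathrm{OPT}$. It is used only in the analysis.

**Weights.** Let $N=n/\varepsilon$. For the min-max problem, scale so that $W=N-n$ and round all weights up. Every part of $\mathcal P$ then weighs at most $N$. For the max-min problem, scale so that $W=N$, round up, and cap each weight at $N$. Every part of $\mathcal P$ then weighs at least $N$. In both cases rounding adds at most $\varepsilon N$ to any set.

From now on $w$ denotes the rounded weights. We regard a vertex $v$ as holding $w(v)$ distinct *units*, and write $\mathcal U$ for the set of all units.

**Clusters.** Let $T$ be a spanning tree and $\gamma=\gamma_T$. For $F\subseteq E(T)$, the components of $T-F$ are called *clusters*. A partition into unions of clusters has cut at most $\gamma(F)$, since the tree path between the ends of any cut edge meets $F$.

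Let $F^*$ consist of the edges of $T$ between different parts of $\mathcal P$. By (A), one of the computed trees satisfies $\gamma(F^*)\le O(\log n\log\log n)\,\mathrm{OPT}$. We try all these trees and all powers of two $\Gamma$ in the relevant range, and return the cheapest partition found. We may therefore assume that
$$\gamma(F^*)\le\Gamma\le O(\log n\log\log n)\,\mathrm{OPT}.\tag{1}$$

Suppose every cluster has a root, so that $T-F$ is a rooted forest. If $a$ is an ancestor of $v$, possibly $v$ itself, then $[v,a]$ denotes the *vertical path* between them. Let $\gamma(a)$ be the value of $\gamma$ on the edge from $a$ to its parent, with $\gamma(a)=0$ for roots. For $U\subseteq V$, let $\operatorname{top}(U)$ be the set of vertices of $U$ that have no parent in $U$. For every $F$ and every choice of roots,
$$\sum_{P\in\mathcal P}\gamma(\operatorname{top}(P))\le\Gamma.\tag{2}$$

**Definition 1.** *A* star *$\sigma$ consists of a center $r\in V$, a set of units, and for each of these units $u$ a* route *$U_u$. A route is a connected vertex set containing $r$ and the vertex of $u$. We write $|\sigma|$ for the number of units and $f_\sigma(b)$ for the number of units whose route contains the vertex $b$. The* price *of $\sigma$ is $\gamma(\sigma)=\gamma\big(\bigcup_{u}\operatorname{top}(U_u)\big)$.*

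To *buy* a star, we add to $F$ the parent edges of all tops of its routes. This increases $\gamma(F)$ by at most $\gamma(\sigma)$. Each new cluster is rooted at its highest vertex. The following lemma lets us control the traffic through a whole cluster at a single vertex.

**Lemma 2.** *After any family of stars has been bought, a cluster that meets one of their routes has its root in that route.*

*Proof.* Let $v$ lie in the cluster and in the route $U$. Walking upwards from $v$ inside $U$, we reach a top $a$ of $U$, which is now a root. The root of the cluster is the first root on this walk, so it lies in $[v,a]\subseteq U$. □

Our linear programs have one column for each star. We solve them by the following standard argument.

**Lemma 3.** *Let $Ax\le b$, $x\ge0$ have polynomially many rows, and let $b$ and all columns have polynomial encoding length. Suppose that for every rational $y\ge0$ we can compute in polynomial time a list of columns that contains $A_1,\dots,A_j$, not necessarily distinct, with*
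$$y^\top(A_1+\dots+A_j)<y^\top b+1.$$
*Then a solution with polynomial support can be found in polynomial time.*

*Proof.* Run the ellipsoid method [GLS88] on $\{y\ge0: y^\top b\le-1,\ y^\top A\ge0\}$. If $y\ge 0$ and $y^\top b\le-1$, some listed column has negative product with $y$ and separates it. The method therefore proves emptiness using polynomially many columns. By Farkas' lemma, the system restricted to these columns is feasible. □

If no separating column is found, the current guess of $(T,\Gamma)$ is abandoned.

**Sampling.** Let $x$ be a nonnegative vector on stars with $\sum_\sigma x_\sigma=k$. A *sample* consists of $Rk$ independent draws, each equal to $\sigma$ with probability $x_\sigma/k$. Sums over a sample count repetitions.

Let $g$ map stars to $[0,1]$, and put $\bar g=\sum_\sigma x_\sigma g(\sigma)$. By Chernoff bounds, each of the following fails with probability at most $2e^{-\varepsilon^2R/6}$:

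- if $\bar g\le2$, the sum of $g$ over the sample is within $\varepsilon R$ of $R\bar g$;
- if $\bar g\ge1-\varepsilon$, this sum is at least $(1-2\varepsilon)R$.

We apply these bounds to one function for each unit, one for each vertex and one for the price. Choose $R=O(\log n)$ so that the total failure probability is at most $\varepsilon/(4n)$.

### 3.2 Finding cheap stars

We first describe the routes that a part of $\mathcal P$ provides. Let $P$ be connected and $r\in P$. The *pieces* of $P$ are the components of the rooted forest restricted to $P$. Each piece contains exactly one top of $P$. Extend the pieces to a spanning tree $T_P$ of $G[P]$.

For $v\in P$, let $U^P(v)$ consist of the path from $v$ to $r$ in $T_P$, together with the vertical paths from its vertices to the tops of their pieces. In particular, $U^P(r)$ is a vertical path.

The next lemma imitates these routes without knowing $P$. It loses a logarithmic factor in the price but almost nothing in the lengths.

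**Lemma 4.** *Let $q:V\to\mathbb Q_{\ge0}$, a vertical path $Q=[r,a_0]$, rationals $Y,Z>0$ and $D\in[0,Y]$, and nonnegative rational vertex profits be given. Put $\operatorname{len}(U)=q(U\setminus Q)$. In polynomial time we can find $X\subseteq V$ with the following properties.*

*a) For every set $S$ of units held by $X$, we can construct in polynomial time a star with center $r$, unit set $S$, price $O(\log n)Z$, and*
$$\sum_{u\in S}\operatorname{len}(U_u)\le|S|(D+2\varepsilon Y).$$

*b) Let $P\ni r$ be connected with $U^P(r)=Q$, $\operatorname{len}(P)\le Y$ and $\gamma(\operatorname{top}(P))\le Z$. Then $X$ has at least the profit of*
$$P_D=\{v\in P:\operatorname{len}(U^P(v))\le D\}.$$

*Proof.* Scale $q$, $D$ and $\gamma$ so that $Y=Z=1$.

*Base routes.* A *step* is a triple $(x,a,x')$ in which $a$ is a common ancestor of $x$ and $x'$. It covers $[x,a]\cup[x',a]$ and has length $\operatorname{len}([x,a]\cup[x',a])+\varepsilon\gamma(a)$. Consider sequences of steps in which the last vertex of each step is adjacent in $G$ to the first vertex of the next.

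Let $d(x,a)$ be the least total length of a sequence that starts with $(x,a,x)$ and ends with a step of the form $(\cdot,a_0,r)$. It is found by a shortest path computation. If it is finite, let $B(x,a)$ be the set covered by a shortest sequence. This set is connected, contains $[x,a]$ and $Q$, and satisfies
$$\operatorname{len}(B(x,a))+\varepsilon\gamma(\operatorname{top}(B(x,a)))\le d(x,a).$$

*Patches.* For every vertical path $[x,a]$ and every number $\ell$ of the form $\operatorname{len}([v,a])$, define a *patch* of cost $\gamma(a)+\ell$. It consists of all descendants $v$ of $a$ with
$$\operatorname{len}([v,a])\le\ell\quad\text{and}\quad d(x,a)+\operatorname{len}([v,a]\setminus[x,a])\le D+\varepsilon.$$
Discard empty patches and those of cost above 2.

Form a graph on the at most $n^3$ patches, joining two if they intersect or if an edge of $G$ runs between them. Patches have profit zero. For each vertex $v$ that lies in a patch, add a node of cost zero with the profit of $v$, adjacent to all patches containing $v$. These patches are pairwise adjacent, so the added nodes create no new connections.

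Let $\alpha=O(\log n)$ be the ratio in (B). Scale the profits to integers, and call a quota successful if (B) returns a set of cost at most $2\alpha$. By binary search, find a successful quota whose successor is not successful. If the returned set is a single profit node, add a patch containing it. We obtain a connected family of patches of total cost at most $2\alpha$. Let $X$ be their union.

*Proof of b).* If $v'$ lies on the path from $v$ to $r$ in $T_P$, then $U^P(v')\subseteq U^P(v)$. Hence $P_D$ is connected.

Consider a piece that meets $P_D$. Let $a$ be its top and $x$ its vertex nearest to $r$ in $T_P$. Following $T_P$ from $x$ to $r$, with one step per piece, gives $d(x,a)\le\operatorname{len}(U^P(x))+\varepsilon$. For $v$ in this piece, $U^P(v)$ is the disjoint union of $U^P(x)$ and $[v,a]\setminus[x,a]$.

Let $\ell$ be the maximum of $\operatorname{len}([v,a])$ over the piece. The patch given by $x,a,\ell$ then contains all vertices of $P_D$ in the piece. These patches form a connected family that covers $P_D$ and costs at most $\gamma(\operatorname{top}(P))+\operatorname{len}(P)\le2$. Thus every quota up to the profit of $P_D$ is successful.

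*Proof of a).* Assume $S\ne\varnothing$. Place each unit of $S$ in a chosen patch that contains its vertex, and take a rooted spanning tree of the chosen patches. Put $\delta=\varepsilon/(4\alpha)$.

As in [BES19, Algorithm 1], process this tree bottom-up and split off a subtree as soon as it holds at least $\delta|S|$ units. Including the remainder, this gives at most $1/\delta+1$ subtrees. Send each unit along its subtree to the root patch. Every other patch is visited by fewer than $\delta|S|$ units.

The route of a unit is assembled as follows.

- In a non-root patch with parameters $x,a,\ell$, the unit enters at a vertex $v$ and leaves at a vertex $v'$. We add $[v,a]\cup[v',a]$, of length at most $2\ell$.
- In the root patch, entered at $v$, we add $[v,a]\cup B(x,a)$, of length at most $D+\varepsilon$.

The total length of all routes is at most
$$|S|(D+\varepsilon)+\delta|S|\cdot4\alpha=|S|(D+2\varepsilon).$$

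Every top of a route is either the vertex $a$ of a chosen patch or a top of one of the base routes used. Each of these base routes has $d(x,a)\le2$. The price is therefore at most $2\alpha+(1/\delta+1)\cdot2/\varepsilon=O(\log n)$. □

In both applications we try all vertical paths $Q$, all positive multiples $Z\le\Gamma$ of $\Gamma/n$, all powers of two $Y\ge1/n$ up to the largest value needed, and all multiples $D\le Y$ of $\varepsilon Y$. These are polynomially many choices. For $P\in\mathcal P$, let $Z_P$ be the least candidate with $Z_P\ge\gamma(\operatorname{top}(P))$. By (2),
$$\sum_{P\in\mathcal P}Z_P\le2\Gamma.$$

### 3.3 A $(3+\varepsilon)$-balanced solution for the min-max problem

Put $\lambda=(1+\varepsilon)N$. If $w(V)\le\lambda$, we return a single part. Otherwise we run Algorithm 1.

> **Algorithm 1: MinMaxPartition**$(G,T,\Gamma)$
> 1. Find $F\subseteq E(T)$ minimizing $\gamma(F)$ such that all clusters weigh at most $N$. Root the clusters arbitrarily.
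> 2. Solve the system (3) below.
> 3. Buy a sample that satisfies Lemma 6.
> 4. Contract the clusters and return the partition of Proposition 7.

Step 1 is Lukes' dynamic program [Luk74], which takes polynomial time for our rounded weights. Since $F^*$ is a candidate, it gives $\gamma(F)\le\Gamma$.

**Proposition 5.** *There is $\Pi=O(\log^2n)\Gamma$ for which we can find in polynomial time a vector $x\ge0$, supported on stars with $|\sigma|\le\lambda$ and $\gamma(\sigma)\le\Pi$, such that*
$$\begin{aligned}
&\sum_\sigma x_\sigma\le k, &&\sum_{\sigma\ni u}x_\sigma\ge1-\varepsilon/n\quad(u\in\mathcal U),\\
&\sum_\sigma x_\sigma\gamma(\sigma)\le\Pi, &&\sum_\sigma x_\sigma f_\sigma(b)/\lambda\le1+6\varepsilon\quad(b\in V).
\end{aligned}\tag{3}$$

*Proof.* We apply Lemma 3. Let $p_u$ and $q_b$ be the multipliers of the unit and vertex constraints. If $p=0$, the empty star suffices. Otherwise put $\tau_0=\varepsilon p(\mathcal U)/(n^2N)$. Consider the $O(\log n)$ thresholds $\tau_0(1+\varepsilon)^i$, from $i=0$ up to the first one that reaches $p(\mathcal U)$.

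For each choice of $Q,Y,Z,D$, call Lemma 4 once per threshold $\tau$, giving unit $u$ the profit $(p_u-\tau)^+$. Let $\mathcal X$ be the set of all units held by the returned sets. Let $S$ consist of the $\lambda$ units of $\mathcal X$ with largest $p_u$, or of all of $\mathcal X$ if there are fewer.

Divide $S$ among the calls and unite the stars from Lemma 4a). The result has price $O(\log^2n)Z$, and we put it on the list. Choose $\Pi$ so that this price is at most $\Pi Z/(2\Gamma)$.

Fix $P\in\mathcal P$ and any $r\in P$. Take $Q=U^P(r)$ and $Z=Z_P$. Take the least candidate $Y=Y_P$, and then the least candidate $D$, that are at least $q(P\setminus Q)$. Then $P_D=P$. The corresponding star $\sigma_P$ satisfies
$$\sum_bq_bf_{\sigma_P}(b)/\lambda\le q(Q)+D+2\varepsilon Y_P\le q(P)+3\varepsilon Y_P.$$

Let $\tau^*$ be the least $p_u$ in $S$ if $|S|=\lambda$, and zero otherwise. Some threshold $\tau$ lies in $[\tau^*,(1+\varepsilon)\tau^*+\tau_0]$. Write $p(P)$ for the sum of $p_u$ over the at most $N$ units of $P$. By Lemma 4b),
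$$p(S)=\lambda\tau^*+\sum_{u\in\mathcal X}(p_u-\tau^*)^+\ge\lambda\tau^*+p(P)-N\tau\ge p(P)-N\tau_0.$$

Now sum over $P$. There are at most $k$ stars $\sigma_P$, their total price is at most $\Pi$, and their total $p$-value is at least $(1-\varepsilon/n)p(\mathcal U)$. Since $\sum_PY_P\le2q(V)+2$, their total contribution to the vertex constraints is at most $(1+6\varepsilon)q(V)+6\varepsilon$. This verifies the hypothesis of Lemma 3. □

Add mass on the empty star so that $\sum_\sigma x_\sigma=k$. A sample covers the units unevenly, and rescaling it to cover all of them would increase the number of parts. We instead normalize each unit separately. Let $n_u$ be the number of sampled stars containing $u$, and define
$$\Phi=\sum_{u:\,n_u>0}\ \frac1{n_u}\sum_{\text{sampled }\sigma\ni u}\frac1{|\sigma|}.$$

**Lemma 6.** *Put $R_0=(1-2\varepsilon)R$ and $L=(1+10\varepsilon)\lambda$. In expected polynomial time we can find a sample with total price at most $2R\Pi$ such that*
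$$\Phi<k+1,\qquad n_u\ge R_0\quad(u\in\mathcal U),\qquad\sum_{\text{sampled }\sigma}f_\sigma(b)\le R_0L\quad(b\in V).$$

*Proof.* We have $(1+7\varepsilon)\lambda R\le R_0L$. Hence all conditions except the one on $\Phi$ hold with probability at least $1-\varepsilon/(4n)$.

Condition on which draws contain $u$. Each of them is then distributed proportionally to $x$ on the stars containing $u$. Therefore
$$\mathbb E\,\Phi\le\frac1{1-\varepsilon/n}\sum_u\sum_{\sigma\ni u}\frac{x_\sigma}{|\sigma|}\le\frac k{1-\varepsilon/n}\le k+\frac12.$$
By Markov's inequality, $\Phi<k+1$ with probability at least $1/(2k+2)$. An expected number of $O(n)$ trials suffices. □

**Proposition 7.** *After such a sample has been bought, we can find in polynomial time a connected partition into at most $k$ unions of clusters, each of weight at most $2L+\lambda$.*

*Proof.* Contract the clusters and apply (C) with parameter $\lambda$. Let $\mathcal H$, $\mathcal K$ and $\mathcal B$ be the heads, crown components and body parts. Every body part and every head starts a part. A crown component either joins an adjacent head or becomes a part by itself.

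We decide this by the following linear program in nonnegative variables, where $h\sim K$ denotes adjacency:
$$\min\sum_Kz_K\quad\text{subject to}\quad z_K+\sum_{h\sim K}z_{Kh}=1,\qquad\sum_{K\sim h}w(K)z_{Kh}\le2L-w(h).$$
It is feasible because $w(h)\le N$. Let $z^*$ be its value. By (D), we obtain at most $|\mathcal H|+|\mathcal B|+z^*$ connected parts of weight at most $2L+\lambda$. It remains to show that
$$|\mathcal H|+|\mathcal B|+z^*\le\Phi.$$

*A dual bound.* By duality there are $q_h\ge0$ such that, with $p_K=\min\{1,\ w(K)\min_{h\sim K}q_h\}$,
$$z^*=\sum_Kp_K-\sum_hq_h(2L-w(h)).$$
Let $\mathcal H_1=\{h:q_h>1/\lambda\}$, and let $\mathcal K_1$ contain the crown components with all neighbors in $\mathcal H_1$.

If $K\notin\mathcal K_1$, then $p_K\le w(K)/\lambda<1$. By complementary slackness, $K$ is fully assigned to heads with $q_hw(K)=p_K$, and these lie outside $\mathcal H_1$. The terms of $z^*$ outside $\mathcal K_1$ and $\mathcal H_1$ therefore sum to at most zero.

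Let $V_0$ be the set of vertices outside $\mathcal H_1$ and $\mathcal K_1$. It contains the body parts, the other heads, and all crown components adjacent to those heads. By (C),
$$|\mathcal H\setminus\mathcal H_1|+|\mathcal B|\le w(V_0)/\lambda.$$

Define $\pi$ on vertices, and on their units, to be $1/\lambda$ on $V_0$, $q_h$ on $h\in\mathcal H_1$, and $p_K/w(K)$ on $K\in\mathcal K_1$. Then $\pi\ge1/\lambda$ everywhere, and
$$|\mathcal H|+|\mathcal B|+z^*\le\sum_{u\in\mathcal U}\pi(u)-\sum_{h\in\mathcal H_1}(2Lq_h-1).\tag{4}$$

*The contribution of one star.* For a route $U$, let $\bar q(U)$ and $\bar e(U)$ be the sums of $q_h$ and of $q_h-1/\lambda$, respectively, over the heads of $\mathcal H_1$ that meet $U$.

If there is no such head, then $U$ lies in $V_0$ or in one member of $\mathcal K_1$, so $\pi$ is constant on $U$. Otherwise, $U$ meets a neighboring head of every member of $\mathcal K_1$ that it visits. In that case $\pi$ is bounded on $U$ by the largest $q_h$ among the heads of $\mathcal H_1$ that meet $U$.

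Let $\sigma$ be a nonempty sampled star with center $r$. In both cases, each of its units satisfies
$$\pi(u)\le\pi(r)+\bar e(U_u).$$

At most $1/\pi(r)$ units of $\sigma$ have routes that avoid $\mathcal H_1$. Indeed, their number is at most $\lambda$ if $r\in V_0$, at most $w(K)$ if $r\in K\in\mathcal K_1$, and zero otherwise. Every other unit satisfies $\pi(r)\le\bar q(U_u)$. Thus $|\sigma|\pi(r)\le1+\sum_{u\in\sigma}\bar q(U_u)$, and consequently
$$\pi(u)\le\frac1{|\sigma|}+\frac1{|\sigma|}\sum_{u'\in\sigma}\bar q(U_{u'})+\bar e(U_u).\tag{5}$$

*Summation.* Divide (5) by $n_u\ge R_0$ and sum over all sampled $\sigma$ and all $u\in\sigma$. By Lemmas 2 and 6, at most $R_0L$ sampled routes meet any one head. Hence
$$\sum_{u\in\mathcal U}\pi(u)\le\Phi+L\sum_{h\in\mathcal H_1}(2q_h-1/\lambda)\le\Phi+\sum_{h\in\mathcal H_1}(2Lq_h-1).$$
With (4), the number of parts is at most $\Phi<k+1$. □

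The cut of this partition is at most $\Gamma+2R\Pi=O(\log^3n)\Gamma$. Its parts weigh at most $(3+20\varepsilon)(1+\varepsilon)N$, where $N=W/(1-\varepsilon)$. Using (1) and rescaling $\varepsilon$, we obtain our first main result.

**Theorem 8.** *For every fixed $\varepsilon>0$, the min-max cut-CVP has a randomized $(3+\varepsilon,\ O(\log^4n\log\log n))$-approximation with expected polynomial running time.*

### 3.4 A $(3+\varepsilon)$-balanced solution for the max-min problem

In the min-max problem, a slightly overloaded vertex only made a part heavier. In the max-min problem, overloading $k$ vertices by a factor $1+\varepsilon$ could lose $\varepsilon k$ parts. We therefore sample in rounds and show that the error in each round is proportional to the remaining deficit.

Put
$$s=(1-2\varepsilon)N,\qquad\lambda=\lfloor(1-36\varepsilon)N/3\rfloor,\qquad\theta=\frac3{2s},\qquad g_\sigma(b)=\min\{1,\theta f_\sigma(b)\}.$$

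**Proposition 9.** *There is $\Pi=O(\log n)\Gamma$ with the following property. For every $F$ and every choice of roots, we can find in polynomial time a vector $x\ge0$, supported on stars with $|\sigma|=s$ and $\gamma(\sigma)\le\Pi$, such that*
$$\begin{aligned}
&\sum_\sigma x_\sigma=k, &&\sum_{\sigma\ni u}x_\sigma\le1+12\varepsilon\quad(u\in\mathcal U),\\
&\sum_\sigma x_\sigma\gamma(\sigma)\le\Pi, &&\sum_\sigma x_\sigma g_\sigma(b)\le1\quad(b\in V).
\end{aligned}\tag{6}$$

*Proof.* It suffices to achieve $\sum_\sigma x_\sigma\ge k$ and scale down. We apply Lemma 3, with multipliers $p_u$ and $q_b$ as before.

Fix $Q,Y,Z$. A *type* is a pair $(i,j)$ of integers with $1\le i\le\varepsilon^{-2}$ and $1\le j\le\varepsilon^{-1}$. Its *value* is $i\varepsilon Y/N+\theta j\varepsilon Y$.

We collect units by processing the types in order of increasing value. For type $(i,j)$, call Lemma 4 a total of $\varepsilon^{-4}$ times with $D=j\varepsilon Y$. In each call, a unit has profit 1 if it is not yet collected and $p_u\le i\varepsilon Y/N$, and profit 0 otherwise. Collect the profitable units of the returned set, and give them the value of the type.

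Stop as soon as $s$ units are collected. If this happens, Lemma 4a) turns them into a star of price $O(\log n)Z$, which we put on the list. Choose $\Pi$ so that this price is at most $\Pi Z/(2\Gamma)$.

Fix $P\in\mathcal P$ and a set $S_P$ of exactly $N$ of its units. Choose $r$ so that each component of $T_P-r$ holds at most $N/2$ of them. Take $Q=U^P(r)$, $Z=Z_P$, and the least candidate $Y\ge p(S_P)+q(P\setminus Q)$.

If $b\in U^P(v)\setminus Q$, then $b$ and $v$ lie in the same component of $T_P-r$. Writing $U^P(u)$ for the route of the vertex holding $u$, we get
$$\sum_{u\in S_P}\operatorname{len}(U^P(u))\le\tfrac N2\,q(P\setminus Q).$$

Ignore the fewer than $\varepsilon N$ units of $S_P$ with $p_u>Y/(\varepsilon N)$. Give each remaining unit the least type $(i,j)$ with $p_u\le i\varepsilon Y/N$ and $\operatorname{len}(U^P(u))\le j\varepsilon Y$. As $\theta N\le1.6$, the values of these types sum to at most
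$$p(S_P)+0.8\,q(P\setminus Q)+3\varepsilon Y.\tag{7}$$

Suppose a type has been processed and we have not stopped. Then at most $\varepsilon^4N$ units of that type remain uncollected. Otherwise, by Lemma 4b), its calls would have collected more than $N$ units.

There are $\varepsilon^{-3}$ types, so at most $\varepsilon N$ units of completed types are ever uncollected. Consequently we do collect $s$ units. Moreover, the value of the $t$-th collected unit is at most the $(t+\varepsilon N)$-th smallest type value among the remaining units of $S_P$. The collected values therefore also sum to at most (7).

Let $\sigma_P$ be the resulting star and $S$ its unit set. We bound $g_{\sigma_P}$ by 1 on $Q$ and by $\theta f_{\sigma_P}$ elsewhere. Lemma 4a) adds at most $\theta s\cdot2\varepsilon Y=3\varepsilon Y$ to the collected values. Since $Y\le2p(S_P)+2q(P\setminus Q)+2/n$,
$$\begin{aligned}
p(S)+\sum_bq_bg_{\sigma_P}(b)&\le p(S_P)+q(Q)+0.8\,q(P\setminus Q)+6\varepsilon Y\\
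&\le(1+12\varepsilon)p(S_P)+q(P)+12\varepsilon/n.
\end{aligned}$$
The $k$ stars $\sigma_P$ have total price at most $\Pi$. Summing over them verifies the hypothesis of Lemma 3. □

For a set $\mathcal M$ of clusters, call a component of $G-\bigcup\mathcal M$ *large* if it weighs at least $\lambda$, and *small* otherwise.

**Definition 10.** *A* barrier *for $F$ is a set $\mathcal M$ of clusters with* deficit *$d=k-|\mathcal M|\ge1$ such that*

*i) the large components have total weight less than $3\lambda d$;*

*ii) every cluster of $\mathcal M$ can be given a* supply *of exactly $3\lambda$, taken fractionally from its own weight and from adjacent small components, with no weight used twice.*

**Lemma 11.** *For every $F$, we can find in polynomial time either a connected partition into $k$ unions of clusters of weight at least $\lambda$ each, or a barrier together with its supplies.*

*Proof.* Apply (C) to the contracted graph, obtaining heads $\mathcal H$ and body parts $\mathcal B$. If $|\mathcal H|+|\mathcal B|\ge k$, attach the crown components as in (C) and merge adjacent parts until $k$ remain.

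Otherwise we use an expansion argument as in [Cas+21]. For $\mathcal J\subseteq\mathcal H$, let $\phi(\mathcal J)$ be the weight of $\mathcal J$ and its adjacent crown components, minus $3\lambda|\mathcal J|$. Find a minimizer $\mathcal J$ by a minimum cut computation, and put $\mathcal M=\mathcal H\setminus\mathcal J$.

Every large component lies in the union of the body parts, $\mathcal J$, and the crown components adjacent to $\mathcal J$. As $\phi(\mathcal J)\le0$, this union weighs at most $3\lambda(|\mathcal B|+|\mathcal J|)<3\lambda d$.

For $\mathcal J'\subseteq\mathcal M$, we have $\phi(\mathcal J\cup\mathcal J')\ge\phi(\mathcal J)$. So $\mathcal J'$, together with the crown components adjacent to $\mathcal J'$ but not to $\mathcal J$, weighs at least $3\lambda|\mathcal J'|$. This is Hall's condition for ii), and a maximum flow gives the supplies. □

For $h\in\mathcal M$, attach each portion of its supply to a vertex of $h$. Own weight stays where it is, and weight from a small component goes to a neighbor of that component. Choose a *centroid* $r_h\in h$ such that each component of the tree $h-r_h$ carries at most $3\lambda/2$ of this supply.

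> **Algorithm 2: MaxMinPartition**$(G,T,\Gamma)$
> 1. Set $F=\varnothing$.
> 2. Apply Lemma 11. If it gives a partition, return it. Otherwise let $\mathcal M$ be the barrier.
> 3. Root each $h\in\mathcal M$ at $r_h$, root the other clusters arbitrarily, and put $A=\{r_h:h\in\mathcal M\}$.
> 4. Solve (6), buy a good sample as defined below, and go to step 2.

Write
$$\mu(b)=\sum_\sigma x_\sigma g_\sigma(b)\le1,\qquad\hat\mu(b)=\frac1R\sum_{\text{sampled }\sigma}g_\sigma(b).$$
A sample is *good* if its total price is at most $2R\Pi$, each unit lies in at most $(1+13\varepsilon)R$ of its stars, and
$$|\hat\mu(b)-\mu(b)|\le\varepsilon\quad(b\in V),\qquad\hat\mu(A)\le\mu(A)+\varepsilon.\tag{8}$$

Since $\mathbb E\,\hat\mu(A)=\mu(A)\le k$, Markov's inequality gives the last condition with probability at least $\varepsilon/(k+\varepsilon)\ge\varepsilon/(2n)$. The other conditions fail with probability at most $\varepsilon/(4n)$. A good sample is thus found in expected polynomial time.

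**Proposition 12.** *Let $d$ be the deficit of $\mathcal M$. After a good sample has been bought, every barrier $\mathcal M'$ has deficit $d'\le d/2$.*

*Proof.* Let $A'$ be the set of roots of the clusters in $\mathcal M'$. Put $i=|A\setminus A'|$ and $j=|A'\setminus A|$, so that $j=d+i-d'$.

*The two barriers are close.* Consider the $i$ old clusters $h\in\mathcal M$ with $r_h\notin A'$. Each such $r_h$ is still a root, so it lies outside $\bigcup\mathcal M'$. A portion of the supply of $h$ remains in the component of $r_h$ in $G-\bigcup\mathcal M'$, unless one of the following occurs:

- the vertical path from its attachment vertex to $r_h$ meets $A'$;
- it comes from an old small component that meets $A'$.

In both cases the responsible vertex belongs to $A'\setminus A$. A vertex of the first kind affects at most $3\lambda/2$ of supply, by the choice of the centroid. A vertex of the second kind affects less than $\lambda$. No vertex is of both kinds.

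The components containing these $i$ centroids therefore weigh at least $3\lambda i-\frac32\lambda j$ in total. The small ones among them weigh at most $\lambda i$, and the large ones less than $3\lambda d'$. Hence $2i\le\frac32j+3d'$. Substituting for $j$ gives $i\le3(d+d')$, and so
$$1+i+j\le8d+5d'.$$

We may now use the bound on $\hat\mu(A)$ in (8), and pay an individual error only for vertices in which $A$ and $A'$ differ:
$$\hat\mu(A')\le\mu(A')+\varepsilon(1+i+j)\le k-d'+\varepsilon(8d+5d').\tag{9}$$

*The sample creates large components.* For a sampled star, put $t_\sigma=\sum_{b\in A'}g_\sigma(b)$. We claim that at least $s(1-t_\sigma)$ of its units lie in large components of $G-\bigcup\mathcal M'$. This is trivial if $t_\sigma\ge1$.

If $t_\sigma<1$, then $g_\sigma=\theta f_\sigma$ on $A'$. By Lemma 2, at most $\frac23st_\sigma$ of the routes meet $\bigcup\mathcal M'$. The other routes lie in one component, and they serve at least $s(1-\frac23t_\sigma)>s/3\ge\lambda$ units. This proves the claim.

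Sum the claim over the $Rk$ sampled stars. Each unit is counted at most $(1+13\varepsilon)R$ times. By Definition 10 i) and (9),
$$(1+13\varepsilon)\,3\lambda d'>s\big(k-\hat\mu(A')\big)\ge s\big(d'-\varepsilon(8d+5d')\big).$$
If $d'>d/2$, the right side is at least $(1-21\varepsilon)sd'\ge(1-23\varepsilon)Nd'$. The left side is at most $(1+13\varepsilon)(1-36\varepsilon)Nd'\le(1-23\varepsilon)Nd'$, a contradiction. □

Deficits are integers between 1 and $k$, so Algorithm 2 buys at most $1+\log_2k$ samples. Its cut is $O(R\Pi\log k)=O(\log^2n\log k)\Gamma$. Before rounding, every part has weight at least $\lambda-\varepsilon N$, where $N=W$. With (1), this proves our second main result.

**Theorem 13.** *For every fixed $\varepsilon>0$, the max-min cut-CVP with $k\ge2$ has a randomized $(3+\varepsilon,\ O(\log^3n\log k\log\log n))$-approximation with expected polynomial running time.*

### 3.5 A lower bound

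A constant-factor guarantee for the cut cannot be bought by giving up more balance.

**Proposition 14.** *For every constant $\beta\ge1$ there is $\eta>0$ such that the min-max cut-CVP has no polynomial-time $(\beta,\eta\log n)$-approximation unless P = NP. It has none with expected polynomial running time unless NP = ZPP.*

*Proof.* We reduce from Set Cover, which is NP-hard to approximate within some constant multiple of the logarithm of the input size [RS97]. Take an instance with $g\ge2$ elements and optimum $t$. Put $W=g+1$, $b=\lceil\beta W\rceil$ and $k=4b+1$.

The graph consists of a hub and $4b$ copies of the incidence graph of the instance. Each copy also has a connector adjacent to all its set vertices. The hub is adjacent to all set vertices of all copies. Element vertices have weight 1, and all other vertices together have weight 1. Edges at the hub cost 1 each, and all other edges together cost 1.

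In each copy, form a part from the elements, the connector and an optimal cover. Put the remaining vertices with the hub. This partition is feasible, so $\mathrm{OPT}\le4bt+1\le8bt$.

Now consider any connected partition into at most $k$ parts of weight at most $\beta W$. The part of the hub contains at most $b$ elements, so at least $3b$ copies have no element in it. Each of the at most $4b$ other parts lies within one copy. Hence at least $2b$ copies have all their elements in a single part that avoids the hub.

Such a part is connected, so its set vertices form a cover. All their edges to the hub are cut. A partition with cut at most $\alpha\,\mathrm{OPT}$ therefore yields a cover of size at most $4\alpha t$. The graph has polynomial size, and the claim follows. □

The gap between this bound and Theorem 8 remains open.

## 4 Approximating the cut-CEP

Following [BES19], we pass to the line graph $L(G)$. Its connected vertex partitions correspond to the connected edge partitions of $G$, with the same part weights. Only the costs need to be translated.

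**Corollary 15.** *Fix $\varepsilon>0$, and let $G$ be a connected simple graph with maximum degree $\Delta$. There are randomized algorithms with expected polynomial running time that give*

*a) a $(3+\varepsilon,\ O(\Delta\log^4n\log\log n))$-approximation for the min-max cut-CEP;*

*b) a $(3+\varepsilon,\ O(\Delta\log^3n\log k\log\log n))$-approximation for the max-min cut-CEP with $k\ge2$.*

*Proof.* Every edge of $L(G)$ is a pair of edges of $G$ with a unique common vertex $v$. Give it cost $2c(v)/\deg(v)$.

Suppose that $p_v$ parts meet at $v$. Each edge at $v$ is separated from at least $p_v-1$ others, so at least $\deg(v)(p_v-1)/2$ pairs at $v$ are cut. No pair is cut if $p_v=1$, and at most $\deg(v)^2/2$ pairs are cut otherwise.

The cut in $L(G)$ thus lies between $\sum_vc(v)(p_v-1)$ and $\Delta$ times this sum. Since $L(G)$ has at most $n^2$ vertices, Theorems 8 and 13 give the result. □
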